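# A Sum Rule for Coexisting Equilibria in Heterogeneous Adoption-Opinion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback between opinions and behavior can allow one society to sustain several different levels of adoption. We determine which levels can coexist in the mobility-weighted adoption-opinion model of Alutto, Bellotti, Dabbene and Ravazzi, assuming positive transition rates and a stochastic social matrix through which a positive prejudice reaches every community. The mobility-weighted adoption levels of all the equilibria always add up to less than one. Conversely, every finite list of positive numbers with sum less than one is realized by communities that differ only in size and mobility. A refinement that accounts for the strength of prejudices gives the exact maximum number of exponentially stable equilibria. It follows that a stable equilibrium lying below another equilibrium has level less than one third. If the transition rates of each community sum to at most one half, we also prove that every equilibrium of level at least one half is locally exponentially stable. The thresholds one third and one half are optimal.

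## I. Introduction

An innovation that gains users also gains public favor, which in turn attracts new users. This loop can trap a society at low adoption even though high adoption would sustain itself. To judge whether a temporary incentive can have a lasting effect, a policymaker needs to know how many such regimes there can be and where they can lie.

Alutto, Bellotti, Dabbene and Ravazzi [1] describe the loop for electric vehicles. They couple a susceptible-adopter-dissatisfied process with Friedkin-Johnsen opinions [2], over communities that differ in age and mobility. They obtain an adoption-diffused equilibrium above a reproduction threshold, together with a sufficient condition for its stability. Their model derives from [3], [4], which allow a general exposure network. In [4], a contraction condition for uniqueness is given, and the case in which it fails is left open. Without opinion feedback, Gatti and Como [5] prove local stability of the endemic equilibrium of the continuous-time network SIRS model.

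Multiple equilibria are familiar from higher-order contagion [6], [7]. Landry and Restrepo [8] study a degree-based model whose computed phase diagrams show up to three equilibria. Samadi et al. [9] prove bistability for a higher-order epidemic-opinion model restricted to synchronous states. For homogeneous SIS dynamics with polynomial feedback, Alexandersen and Bassett [10] bound the number of endemic equilibria in terms of the degrees of the couplings. Linear couplings then allow two endemic equilibria, at most one of which is stable.

These works count equilibria or give parameter conditions for bistability. We ask a different question: *which adoption levels can be equilibria of one and the same heterogeneous society?*

### A. Our contribution

We answer this question completely for the model of [1], under Assumption 1 below. The *level* of an equilibrium is its mobility-weighted fraction of adopters. Let $\kappa\ge0$ be a lower bound on the ratio between the contributions of prejudice and of adoption feedback to the opinions. Then $\theta_1,\dots,\theta_N$ are the positive levels of some society with $n$ communities if and only if $N\le 2n$ and
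$$\theta_1+\dots+\theta_N+\lfloor N/2\rfloor\,\kappa<1 .$$
We also characterize the lists of exponentially stable levels. For $\kappa>0$, their maximum length is $\min\{n+1,\lceil1/\kappa\rceil\}$. Thus, in contrast with the homogeneous setting of [10], linear feedback can support arbitrarily many stable regimes. Finally, under a bound on the transition rates, every positive level of at least $(1-\kappa)/2$ is locally exponentially stable, and this threshold is optimal.

For one community, the sum rule is Vieta's formula for a quadratic equation. To our knowledge, its validity under arbitrary heterogeneity and its converse are new. The tools are classical. We use complete Bernstein functions [11], the Schur-Nevanlinna interpolation step for Stieltjes functions [12], which is related to Richards' transformation in circuit synthesis [13], and a small-gain argument.

### B. Outline

Section II recalls the model and states the main results. Section III applies them to the two types of policy considered in [1], and Section IV concludes. The proofs are in the Appendix.

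### C. Notation

We write $\mathbf 1$ for the vector of ones and $\rho(\cdot)$ for the spectral radius. Vector inequalities are entrywise. An equilibrium is called *stable* if its Jacobian has spectral radius less than one, that is, if it is locally exponentially stable.

## II. Model description and analysis

### A. Adoption dynamics

Community $i\in\{1,\dots,n\}$ has population share $f_i>0$ and mobility $m_i>0$. Let $s_i,a_i,d_i$ be its fractions of susceptible, adopting and dissatisfied members, with $s_i+a_i+d_i=1$. The *adoption level* is
$$\theta(t)=\sum_i w_ia_i(t),\qquad w_i=\frac{m_if_i}{\sum_j m_jf_j}.$$
Dividing the community equations of [1] by $f_i$ gives
$$
\begin{aligned}
a_i(t+1)&=(1-\delta_i)a_i(t)+\beta m_i\,x_i(t)\,\theta(t)\,s_i(t),\\
d_i(t+1)&=(1-\gamma x_i(t))\,d_i(t)+\delta_ia_i(t),
\end{aligned}\tag{1}
$$
where $x_i\in[0,1]$ is the opinion of the community and $\beta,\gamma,\delta_i$ are the adoption, reversion and dismissal rates.

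### B. Opinion dynamics

Opinions follow
$$x_i(t+1)=\alpha_ix_i^0+\lambda_i\sum_jW_{ij}x_j(t)+\xi_i\theta(t),\tag{2}$$
with nonnegative weights satisfying $\alpha_i+\lambda_i+\xi_i=1$. The prejudice $x^0\in[0,1]^n$, denoted by $x(0)$ in [1], is a fixed parameter. We set $A=\operatorname{diag}(\alpha)$ and $\Lambda=\operatorname{diag}(\lambda)$.

### C. Coupled adoption-opinion model

The following assumption is in force throughout the paper.

**Assumption 1.** The matrix $W$ is row-stochastic, and $\beta m_i,\gamma,\delta_i\in(0,1]$. In the graph of $\Lambda W$, every node has a path, possibly of length zero, to a node $j$ with $\alpha_jx_j^0>0$.

It implies $\rho(\Lambda W)<1$. At a constant level $\theta$, the opinions therefore settle at $p+q\theta$, where
$$p=(I-\Lambda W)^{-1}Ax^0>0,\qquad q=(I-\Lambda W)^{-1}\xi\ge0 .$$
For $\kappa\ge0$, we call the model *$\kappa$-anchored* if $p\ge\kappa q$. Every model is $0$-anchored. A sufficient condition that does not involve $W$ is $\alpha_ix_i^0\ge\kappa\xi_i$ for all $i$.

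The stationary response of the population to a level $\theta$ is $\Phi(\theta)=\sum_iw_i\phi_i(\theta)$, where
$$\phi_i(\theta)=\frac{\theta(p_i+q_i\theta)}{\theta(p_i+q_i\theta)+\delta_i\theta/\gamma+\delta_i/(\beta m_i)} .\tag{3}$$

**Proposition 1.** *For the model (1)-(2):*

*(i) The equilibria correspond one-to-one, through their levels, to the nonnegative roots of $\Phi(\theta)-\theta$. These include $0$ and lie in $[0,1)$. At most $2n$ are positive, counted with multiplicity.*

*(ii) A stable equilibrium of level $\theta$ satisfies $\Phi'(\theta)<1$, and the converse holds for $\theta=0$. If $\Phi'(\theta)>1$, the Jacobian has a real eigenvalue greater than one.*

The *level list* of the model is the list $\theta_1\le\dots\le\theta_N$ of the positive roots, repeated according to multiplicity.

### D. Equilibrium points and stability analysis

The next assumption limits the length of a time step. It is used only where it is mentioned.

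**Assumption 2.** $\beta m_i+\gamma+\delta_i\le 1/2$ for all $i$.

Our main result describes all possible level lists.

**Theorem 1 (Sum rule).** *Let $\kappa\ge0$, $n,N\ge1$ and $0<\theta_1\le\dots\le\theta_N$.*

*(i) If this is the level list of a $\kappa$-anchored model with $n$ communities, then $N\le2n$ and*
$$\sum_{j=1}^N\theta_j+\Big\lfloor\frac N2\Big\rfloor\kappa<1.\tag{4}$$

*(ii) Conversely, suppose that $N\le 2n$ and (4) holds. For every row-stochastic $n\times n$ matrix $W$, there is a $\kappa$-anchored model with social matrix $W$ and exactly this level list. It satisfies Assumption 2, and its parameters $\alpha_i,\lambda_i,\xi_i,x_i^0,\delta_i$ do not depend on $i$.*

*(iii) If the $\theta_j$ are distinct, the model in (ii) can be chosen so that its stable levels are exactly $\theta_N,\theta_{N-2},\theta_{N-4},\dots$, including $\theta_0:=0$ when $N$ is even.*

All the equilibria thus share a single budget, however many communities there are. At most one of them has level $1/2$ or more. If one has level $0.8$, all the others together have less than $0.2$. The stable equilibria obey a rule of their own.

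**Corollary 1.** *Let $K\ge2$ and $\sigma_1>\dots>\sigma_K\ge0$. These are the stable levels of some $\kappa$-anchored model with $n$ communities if and only if at most $n$ of them are positive and*
$$\sigma_1+2(\sigma_2+\dots+\sigma_K)+(K-1)\kappa<1.\tag{5}$$
*The maximum number of stable equilibria of such models is $\min\{n+1,\lceil1/\kappa\rceil\}$ for $\kappa>0$, and $n+1$ for $\kappa=0$.*

By (4), a positive level $\theta\ge(1-\kappa)/2$ is the largest root of $\Phi(\theta)-\theta$ and is simple. This alone does not exclude an oscillatory instability, because both the dissatisfied compartment and the social network introduce lags. The next result does exclude it.

**Theorem 2 (Stability of majorities).** *Let $\kappa\ge0$.*

*(i) In a $\kappa$-anchored model satisfying Assumption 2, every equilibrium of positive level $\theta\ge(1-\kappa)/2$ is stable.*

*(ii) Whenever $0<\theta<(1-\kappa)/2$, some such model has an unstable equilibrium of level $\theta$.*

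**Remark 1.** The sum rule relies on the feature of [1] that all communities see the same weighted level. It fails for general exposure patterns. Take two copies of a one-community model with level list $(0.1,0.8)$, each exposed only to itself. The resulting system has nine equilibria, whose average adoption fractions sum to $2.7$.

**Remark 2.** The proof of Theorem 1(i) also applies to the degree-correlated hypergraph model of [8, Eq. (10)], with link rate $\beta_2$ and triangle rate $\beta_3>0$. The right-hand side of that equation has the form (6) below, with total mass one and $h=V(V+\beta_2/\beta_3)$. Its positive solutions therefore satisfy $V_1+\dots+V_N+\lfloor N/2\rfloor\beta_2/\beta_3\le1$, for every degree distribution.

## III. Consequences for targeted control strategies

A constant policy only changes the parameters of the model. The following bounds therefore hold for every budget and allocation rule that preserves Assumption 1.

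**Corollary 2.** *In a $\kappa$-anchored model:*

*(i) If a stable equilibrium of level $\sigma$ coexists with an equilibrium of higher level, then $\sigma<(1-\kappa)/3$.*

*(ii) If $\theta_c$ is a positive level with $\Phi'(\theta_c)=1$, then $\theta_c<(1-\kappa)/2$, and every other level is less than $1-\kappa-2\theta_c$.*

*For $\kappa<1$ and $n\ge2$, none of these bounds can be lowered.*

By (i), a society at a stable level of at least one third has no higher equilibrium to which a temporary campaign could move it. Part (ii) concerns tipping points. As a policy varies smoothly, a branch of equilibria can end at a positive level only where $\Phi'=1$. If a branch ends at level $0.45$, then every other equilibrium at that policy lies below $0.1$.

### A. Opinion-based control policies

The opinion control of [1] replaces $x^0$ by $x^0+u\in[0,1]^n$, with $u\ge0$. This adds $(I-\Lambda W)^{-1}Au$ to $p$ and leaves $q$ unchanged, so it can only tighten (4) and (5). In particular, for an integer $K\geq1$, the linear constraints
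$$\alpha_i(x_i^0+u_i)\ge\xi_i/K,\qquad i=1,\dots,n,$$
guarantee at most $K$ stable equilibria. They require no knowledge of the mobilities, the transition rates or $W$.

### B. Dissatisfaction-based policies

The second control of [1] replaces $\delta_i$ by $\delta_i(1-u_i)$, here with $u_i\in[0,1)$. It leaves the anchoring unchanged, and it can create the largest possible number of equilibria.

For example, let $f=(0.08,0.92)$, $\beta=0.01$ and $\gamma=0.32$. In both communities take
$$m_i=1,\quad \delta_i=0.00256,\quad (\alpha_i,\lambda_i,\xi_i)=(0.1,0.5,0.4),\quad x_i^0=0.2 .$$
Without control, $\Phi(\theta)/\theta=(\theta+0.05)/(\theta^2+0.06\,\theta+0.32)<1$, so there is no positive level. With $u=(63/64,0)$, formula (3) gives the following rounded values.

| $\theta$ | $0^+$ | $0.05$ | $0.15$ | $0.4$ | $1$ |
|---|---|---|---|---|---|
| $\Phi(\theta)/\theta$ | $0.944$ | $1.082$ | $0.980$ | $1.016$ | $0.780$ |

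The targeted policy thus creates exactly four adoption-diffused equilibria. A simulation from a single initial condition need not reveal all the long-run outcomes of a policy.

## IV. Conclusion

In the model of [1], heterogeneity can produce any number of equilibria, and one linear inequality describes exactly which mobility-weighted levels can coexist. Stable traps lie below one third and folds lie below one half. Under Assumption 2, every equilibrium of level at least one half is stable.

Our stability results are local. We do not know whether, under Assumption 2, every trajectory whose level stays above one half converges. It would also be useful to determine which level lists remain possible when mobilities are restricted to the range observed in surveys.

## Appendix

### A. Proof of Proposition 1

(i) At an equilibrium of level $\theta$ we have $x=p+q\theta>0$ and
$$\beta m_ix_i\theta s_i=\delta_ia_i=\gamma x_id_i .$$
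These equations determine the state and give $a_i=\phi_i(\theta)$. That state has level $\theta$ exactly when $\Phi(\theta)=\theta$. Clearly $\Phi(0)=0$ and $\Phi<1$ on $[0,\infty)$. The rational function $\Phi(\theta)/\theta-1$ has degree at most $2n$ and tends to $-1$ at infinity, so it has at most $2n$ zeros.

(ii) At level $0$, the Jacobian is block triangular. Two of its diagonal blocks, $I-\gamma\operatorname{diag}(p)$ and $\Lambda W$, have spectral radius less than one. The third is the nonnegative matrix $I-\operatorname{diag}(\delta)+\beta\operatorname{diag}(p)\,mw^T$. A real $z\ge1$ is an eigenvalue of this block exactly when
$$\sum_i\frac{w_i\beta m_ip_i}{z-1+\delta_i}=1.$$
The left-hand side decreases from $\Phi'(0)$ to $0$, so the claims follow from the Perron-Frobenius theorem.

Now fix an equilibrium of level $\theta>0$. For $|z|\ge1$, put $\zeta=z-1$, $b_i=\beta m_ix_i\theta$, $g_i=\gamma x_i$ and
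$$H_i(z)=\frac{\theta}{x_i}\big[(zI-\Lambda W)^{-1}\xi\big]_i,\qquad D_i(z)=(\zeta+b_i+\delta_i)(\zeta+g_i)+b_i\delta_i .$$
The Neumann series gives $|H_i(z)|\le H_i(1)=\theta q_i/x_i$.

Write the eigenvector equations for $(\tilde a,\tilde d,\tilde x)$, with $\tilde\theta=w^T\tilde a$. They are $\tilde x_i=x_iH_i\tilde\theta/\theta$ and
$$
\begin{aligned}
(\zeta+b_i+\delta_i)\tilde a_i+b_i\tilde d_i&=\delta_ia_i(1+H_i)\,\tilde\theta/\theta,\\
-\delta_i\tilde a_i+(\zeta+g_i)\tilde d_i&=-\delta_ia_iH_i\,\tilde\theta/\theta .
\end{aligned}
$$
If no $D_i(z)$ vanishes, they determine the eigenvector from $\tilde\theta$, with $\tilde a_i=a_iT_i(z)\tilde\theta/\theta$ and
$$T_i(z)=\delta_i\,\frac{(\zeta+g_i)+(\zeta+b_i+g_i)H_i(z)}{D_i(z)} .$$
In that case, $z$ is an eigenvalue if and only if the *loop gain*
$$L(z)=\frac1\theta\sum_iw_ia_iT_i(z)$$
equals one.

The equilibrium equations give $1-a_i=\delta_i(b_i+g_i)/D_i(1)$. Differentiating (3), we find
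$$\frac{\theta\phi_i'(\theta)}{\phi_i(\theta)}=(1-a_i)\Big(\frac{g_i}{b_i+g_i}+H_i(1)\Big)=T_i(1),$$
so $L(1)=\Phi'(\theta)$. For real $z\ge1$ we have $D_i(z)>0$, and $L$ is continuous and tends to zero at infinity. Hence $\Phi'(\theta)\ge1$ yields an eigenvalue $z\ge1$, and $\Phi'(\theta)>1$ yields an eigenvalue $z>1$. ∎

### B. Two lemmas

Let $\mathcal P$ be the class of functions $P$ that are analytic on $\mathbb C\setminus(-\infty,0]$, are nonnegative on $(0,\infty)$, satisfy $\operatorname{Im}P(h)\ge0$ for $\operatorname{Im}h>0$, and have a finite limit $P(\infty)$ along the positive axis. Such functions are nondecreasing on $(0,\infty)$, so $P(0^+)$ exists. By [11, Theorem 6.2], they are exactly the functions
$$P(h)=\int_{[0,\infty)}\frac{h}{h+k}\,\mu(dk)\tag{6}$$
with $\mu$ a finite nonnegative measure, whose total mass is $P(\infty)$. When $\mu$ has finite support, the *index* of $P$ is twice the number of atoms in $(0,\infty)$, plus one if there is an atom at $0$.

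**Lemma 1.** *In a $\kappa$-anchored model, $\Phi(\theta)=P_0(\theta(\theta+\kappa))$ for $\theta>0$, where $P_0\in\mathcal P$ and $P_0(\infty)\le1$. The function $P_0$ is not rational.*

*Proof.* By (3), $\phi_i=o_i/(1+o_i)$ with
$$o_i(\theta)=\frac{\gamma}{\delta_i}\cdot\frac{\theta\,(p_i+q_i\theta)}{\theta+\gamma/(\beta m_i)} .$$
Let $\operatorname{Im}\theta>0$ and $\operatorname{Re}\theta\ge-\kappa/2$. Then $\operatorname{Im}[\theta(\theta+\kappa)]\ge0$, so $\arg\theta+\arg(\theta+\kappa)\le\pi$. Moreover,
$$0<\arg\big(\theta+\gamma/(\beta m_i)\big)<\arg\theta,\qquad 0\le\arg(p_i+q_i\theta)\le\arg(\theta+\kappa),$$
where the last inequality uses $p_i\ge\kappa q_i$. Thus $0<\arg o_i<\pi$. Consequently $\Phi$ is finite and $\operatorname{Im}\Phi>0$ on this quadrant, including its vertical edge.

The map $h\mapsto-\kappa/2+\sqrt{h+\kappa^2/4}$ inverts $h=\theta(\theta+\kappa)$. It sends the upper half-plane into the quadrant, commutes with conjugation, and preserves $(0,\infty)$. Composing $\Phi$ with it gives $P_0\in\mathcal P$, and $P_0(\infty)\le1$ because $\Phi<1$.

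If $P_0$ were rational, $\Phi(\theta)=P_0(\theta(\theta+\kappa))$ would be an identity of real rational functions. Then $\Phi$ would be real on the vertical edge, where $\theta(\theta+\kappa)$ is real. This contradicts $\operatorname{Im}\Phi>0$. ∎

The next lemma is the Schur-Nevanlinna step in the form we need.

**Lemma 2.** *Let $c,c'>0$, and consider the relation*
$$P(h)=\frac{h\,(Q(h)+c)}{h+c'Q(h)} .\tag{7}$$

*(a) If $P\in\mathcal P$ and $P(cc')=c$, then (7) holds for some $Q\in\mathcal P$.*

*(b) If $Q\in\mathcal P$ has index $\iota$, then (7) defines a function $P\in\mathcal P$ of index $\iota+1$.*

*In both cases, $P(\infty)=Q(\infty)+c$.*

*Proof.* Relation (7) is equivalent to
$$\frac{c'P(h)}{h}=1+\frac{cc'-h}{h+c'Q(h)} .$$
For a probability measure $\nu$ on $[0,\infty)$ and $G(h)=\int(h+k)^{-1}\nu(dk)$, we also have
$$1+(cc'-h)G(h)=\int\frac{cc'+k}{h+k}\,\nu(dk).$$
Hence the function (6) satisfies (7) whenever
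$$h+c'Q(h)=1/G(h),\qquad c'\mu(dk)=(cc'+k)\,\nu(dk).\tag{8}$$

(a) Define $\nu$ and then $Q$ by (8). The condition $P(cc')=c$ says that $\nu$ is a probability measure. For $h>0$ we have $0<G(h)\le1/h$, so $Q(h)\ge0$. For $\operatorname{Im}h>0$, the Cauchy-Schwarz inequality gives
$$-\operatorname{Im}G(h)=\operatorname{Im}h\int\frac{\nu(dk)}{|h+k|^2}\ge|G(h)|^2\operatorname{Im}h .$$
The middle expression is positive, so $G(h)\neq0$. It follows that $Q$ is analytic on the cut plane and that $\operatorname{Im}Q(h)\ge0$. Finally, as $h\to+\infty$,
$$c'Q(h)=\frac{1}{hG(h)}\int\frac{kh}{h+k}\,\nu(dk)\longrightarrow\int k\,\nu(dk)=c'\big(P(\infty)-c\big).$$

(b) Let $Q$ have $r$ atoms in $(0,\infty)$. The function $F=h+c'Q$ is rational of degree $r+1$. Its $r$ poles cut the real line into $r+1$ intervals, and on each of them $F$ increases from $-\infty$ to $+\infty$ with $F'\ge1$. Thus $F$ has $r+1$ simple real zeros $-k_l$. They satisfy $k_l\ge0$, since $F>0$ on $(0,\infty)$. Therefore
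$$\frac1{F(h)}=\sum_l\frac{\nu_l}{h+k_l},\qquad \nu_l=\frac1{F'(-k_l)}>0,$$
and $\sum_l\nu_l=1$ because $F(h)/h\to1$.

By (8), $P$ belongs to $\mathcal P$ and has $r+1$ atoms. One of them is at $0$ exactly when $F(0)=0$, that is, when $Q$ has no atom at $0$. In either case the index increases by one. Letting $h\to\infty$ in (7) gives $P(\infty)=Q(\infty)+c$. ∎

### C. Proof of Theorem 1

Put $y_j(\theta)=\theta$ for even $j$ and $y_j(\theta)=\theta+\kappa$ for odd $j$, so that $y_{j-1}y_j=h:=\theta(\theta+\kappa)$. For $j=1,\dots,N$, let $c_j=y_{j-1}(\theta_j)$ and $c_j'=y_j(\theta_j)$. Consider functions in $\mathcal P$ related by
$$P_{j-1}=\frac{h\,(P_j+c_j)}{h+c_j'P_j}.\tag{9}$$
Since $y_{j-1}-c_j=y_j-c_j'=\theta-\theta_j$, this relation gives
$$P_{j-1}(h)-y_{j-1}=(\theta-\theta_j)\,\big(P_j(h)-y_j\big)\,\frac{y_{j-1}}{h+c_j'P_j(h)} .\tag{10}$$
The last factor is positive and analytic for $\theta>0$. Each step therefore removes exactly one root, namely $\theta_j$. If (9) holds for all $j$, Lemma 2 gives
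$$P_0(\infty)-P_N(\infty)=\sum_{j=1}^Nc_j=\sum_{j=1}^N\theta_j+\Big\lfloor\frac N2\Big\rfloor\kappa .\tag{11}$$

**(i)** The bound $N\le2n$ is part of Proposition 1. Start with $P_0$ from Lemma 1. Suppose that $P_{j-1}\in\mathcal P$ and that the positive roots of $P_{j-1}(h)-y_{j-1}$ are $\theta_j,\dots,\theta_N$, with multiplicity. Then $P_{j-1}(c_jc_j')=c_j$, so Lemma 2(a) provides $P_j\in\mathcal P$ satisfying (9). By (10), the induction continues up to $j=N$.

Since $P_0(\infty)\le1$ and $P_N(\infty)\ge0$, the right-hand side of (11) is at most one. Equality would force $P_N\equiv0$. Then $P_0$ would be rational by (9), contrary to Lemma 1. This proves (4).

**(ii)** We run the recursion backwards and then match the result to (3).

*Step 1: a rational response with the prescribed roots.* By (4), we can choose $v>\kappa$ and $\eta$ such that
$$\sum_j\theta_j+\lfloor N/2\rfloor v+\eta=1,$$
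with $\eta=0$ if $N$ is even and $0<\eta<v$ if $N$ is odd. For $N=1$, take $\eta=1-\theta_1$ and $v$ large. For odd $N\ge3$, take $\eta$ small and solve for $v$.

From now on, use $v$ in place of $\kappa$ in the definitions of $h,y_j,c_j,c_j'$. Set $P_N\equiv\eta$ and define $P_{N-1},\dots,P_0$ by (9). By Lemma 2(b), $P_0$ has index $2r$, where $r=\lceil N/2\rceil\le n$. By (11), $P_0(\infty)=1$. Hence
$$S(h):=\frac{P_0(h)}h=\sum_{l=1}^r\frac{\mu_l}{h+k_l},$$
with distinct $k_l>0$ and positive $\mu_l$ summing to one. The function $P_N-y_N$ is negative for $\theta>0$. By (10), the positive roots of $P_0(h)-\theta$ are therefore exactly $\theta_1,\dots,\theta_N$.

*Step 2: accounting for the dissatisfied compartment.* For small $\varepsilon>0$, we have $\varepsilon S(0)<1$ and
$$S_\varepsilon(h):=\frac{S(h)}{1-\varepsilon S(h)}=\sum_{l=1}^r\frac{\mu_l^\varepsilon}{h+k_l^\varepsilon}.$$
Indeed, $S_\varepsilon$ is a rational function of degree $r$ that vanishes at infinity, and its simple real poles and their residues depend continuously on $\varepsilon$. Thus $k_l^\varepsilon\to k_l>0$ and $\mu_l^\varepsilon\to\mu_l>0$ as $\varepsilon\to0$. Also $\sum_l\mu_l^\varepsilon=1$, because $hS_\varepsilon(h)\to1$ as $h\to\infty$. We take $\varepsilon$ small enough that $\kappa':=v-\varepsilon>\kappa$.

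*Step 3: the model.* Fix $\lambda\in(0,1)$, $\bar x\in(0,1]$ and $\gamma\in(0,1/2)$. Give every community the prejudice $\bar x$ and the weights $\alpha,\lambda,\xi$ determined by $\alpha+\xi=1-\lambda$ and $\alpha\bar x=\kappa'\xi$. Since $W\mathbf 1=\mathbf 1$, we have
$$q=\bar q\,\mathbf 1,\qquad p=\kappa'q,\qquad \bar q=\bar x/(\bar x+\kappa').$$
Put $\beta=\varepsilon\gamma$ and $\delta_i=\varepsilon\gamma\bar q$. Divide the communities into $r$ nonempty classes. Give class $l$ the mobility $1/k_l^\varepsilon$ and a total population share proportional to $\mu_l^\varepsilon k_l^\varepsilon$, so that its weights $w_i$ sum to $\mu_l^\varepsilon$.

For small $\varepsilon$, this model is $\kappa$-anchored and satisfies Assumptions 1 and 2. In class $l$, formula (3) reads $\phi_i=\theta(\theta+\kappa')/(h+k_l^\varepsilon)$. Therefore
$$\Phi(\theta)-\theta=\theta\big[(\theta+\kappa')S_\varepsilon(h)-1\big]=\frac{P_0(h)-\theta}{1-\varepsilon S(h)} .\tag{12}$$
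The denominator lies in $(0,1)$ for $\theta\ge0$, so the level list is the prescribed one.

**(iii)** The positive roots are now simple, and $\Phi(\theta)<\theta$ for $\theta>\theta_N$. Thus $\Phi'<1$ at the positive levels among $\theta_N,\theta_{N-2},\dots$. At the other positive levels $\Phi'>1$, so they are unstable.

If $N$ is odd, then $\Phi(\theta)>\theta$ on $(0,\theta_1)$. Hence $\Phi'(0)\ge1$ and level $0$ is not stable. If $N$ is even, then $\Phi(\theta)<\theta$ on $(0,\theta_1)$. The function $\Phi(\theta)/\theta-1$ has at most $2r=N$ zeros, so it does not vanish at $0$. Hence $\Phi'(0)<1$ and level $0$ is stable.

It remains to treat a positive level $\theta_j$ with $\Phi'(\theta_j)<1$. By (12), $\Phi'(\theta_j)\le1-C$ for some $C>0$ independent of $\varepsilon$. In the notation of Appendix A, the ratio $\omega_i:=b_i/g_i=\varepsilon m_i\theta_j$ is $O(\varepsilon)$. For $|z|\ge1$ and $c\in[0,1]$, we have $|\zeta+c|\ge c$. It follows that
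$$\Big|\frac{D_i(z)}{\zeta+g_i}\Big|\ge b_i+\delta_i-\omega_i\delta_i>0,\qquad\Big|\frac{\zeta+b_i+g_i}{\zeta+g_i}\Big|\le1+\omega_i .$$
Since $T_i(1)=\delta_i[1+(1+\omega_i)H_i(1)]/(b_i+\delta_i+\omega_i\delta_i)$, we obtain
$$|T_i(z)|\le\frac{\delta_i\,[1+(1+\omega_i)H_i(1)]}{b_i+\delta_i-\omega_i\delta_i}\le\frac{1+\omega_i}{1-\omega_i}\,T_i(1).$$
Thus $|L(z)|\le(1+O(\varepsilon))\,\Phi'(\theta_j)<1$ on $|z|\ge1$ for small $\varepsilon$, and the equilibrium is stable. ∎

### D. Proof of Theorem 2

**(i)** Anchoring gives $|H_i(z)|\le\chi:=\theta/(\theta+\kappa)\le1$. We claim that for every $i$ and every $|z|\ge1$,
$$D_i(z)\ne0,\qquad |T_i(z)|<(1+\chi)(1-a_i).\tag{13}$$
Given (13), Jensen's inequality $\sum_iw_ia_i^2\ge\theta^2$ yields
$$|L(z)|<\frac{1+\chi}{\theta}\sum_iw_ia_i(1-a_i)\le(1+\chi)(1-\theta)=1-\frac{\theta(2\theta+\kappa-1)}{\theta+\kappa}\le1 .$$
So the Jacobian has no eigenvalue with $|z|\ge1$.

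To prove (13), fix $i$ and drop the index. The characteristic polynomial of the cyclic three-state Markov chain with jump probabilities $b,\delta,g\in(0,1)$ is $(z-1)D(z)$. This chain is irreducible and aperiodic, so the zeros of $D$ lie in $|z|<1$.

Set
$$B=b+g,\qquad \ell=bg/B,\qquad E=\delta+\ell .$$
Then $\ell\le g$, $\ell\le B/4$ and $4\ell^2\le bg$. Assumption 2 gives $E\le B+\delta\le1/2$. We also have $D=\zeta^2+e_1\zeta+e_2$ with $e_1=B+\delta$ and $e_2=BE$, and $1-a=\delta/E$. Hence
$$T=(1-a)(U+HV),\qquad U=\frac{E(\zeta+g)}D,\qquad V=\frac{E(\zeta+B)}D .$$
It suffices to show that
$$\tau|U|^2+(1-\tau)|V|^2<1\quad\text{for }|z|\ge1,\ \tau\in\{\tfrac12,1\}.\tag{14}$$
Indeed, (14) gives $|U|<1$ and $|U|+|V|<2$, and therefore
$$|U|+\chi|V|=(1-\chi)|U|+\chi(|U|+|V|)<1+\chi .$$

The left-hand side of (14) is subharmonic and vanishes at infinity, so it is enough to take $|z|=1$. Put $\psi=|\zeta|^2=-2\operatorname{Re}\zeta$. For real $c$ we have $|\zeta+c|^2=c^2+(1-c)\psi$, and
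$$|D|^2=e_2^2+(e_1^2-2e_2-e_1e_2)\,\psi+(1-e_1+e_2)\,\psi^2 .$$
Substituting $e_1=B-\ell+E$ and $e_2=BE$, we get
$$|D|^2-E^2|\zeta+B|^2=\big[(B-\ell)(B-\ell-BE)-2\ell E\big]\psi+(1-e_1+e_2)\,\psi^2 .$$
Here $B-\ell-BE\ge B/4>0$ and $1-e_1+e_2\ge1/2$. Moreover,
$$|\zeta+B|^2-|\zeta+g|^2=b(b+2g)-b\psi .$$
Combining these relations gives
$$|D|^2\big(1-\tau|U|^2-(1-\tau)|V|^2\big)\ge\tfrac12\psi^2-E(\tau Eb+2\ell)\,\psi+\tau E^2b(b+2g).$$
The quadratic on the right has negative discriminant, because for $1/2\le\tau\le1$,
$$(\tau Eb+2\ell)^2\le\tfrac14\tau^2b^2+2\tau bg+bg<2\tau b(b+2g).$$
It is therefore positive, which proves (14).

**(ii)** Choose $\theta'>\theta$ with $\theta+\theta'+\kappa<1$, and apply Theorem 1(ii) to the list $(\theta,\theta')$. Then $\Phi'(\theta)>1$, and Proposition 1(ii) gives instability. ∎

### E. Proofs of the corollaries

*Proof of Corollary 1.* At every stable level $\Phi'<1$. Hence $\Phi(\theta)-\theta$ has a root in each interval $(\sigma_{j+1},\sigma_j)$. Together with the positive $\sigma_j$, this gives $2K-2$ positive roots if $\sigma_K=0$, and $2K-1$ otherwise. Their sum exceeds $\sigma_1+2\sum_{j\ge2}\sigma_j$. Theorem 1(i) now gives (5), and shows that at most $n$ of the $\sigma_j$ are positive.

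Conversely, list the positive $\sigma_j$ together with $\sigma_2+\epsilon,\dots,\sigma_K+\epsilon$. For small $\epsilon>0$, these numbers are distinct, there are at most $2n$ of them, and they satisfy (4). Theorem 1(iii) gives a model whose stable levels are exactly $\sigma_1,\dots,\sigma_K$.

The two conditions can be met, with $\sigma_K=0$ and the other $\sigma_j$ small, exactly when $K\le n+1$ and $(K-1)\kappa<1$. A single stable equilibrium is always attainable, by Theorem 1(iii) with $N=1$. This gives the stated maximum. ∎

*Proof of Corollary 2.* (i) The function $\Phi(\theta)-\theta$ is negative just above $\sigma$ and at $1$. It thus has an even number of roots above $\sigma$, counted with multiplicity, and by hypothesis at least two. Inequality (4) gives $3\sigma+\kappa<1$. Every such $\sigma\ge0$ occurs, by Corollary 1 with $\sigma_2=\sigma$ and $\sigma_1$ slightly larger.

(ii) The level $\theta_c$ appears at least twice in the level list, so both bounds follow from (4). They are optimal by Theorem 1(ii), applied to lists made of $\theta_c$ twice and at most one further level. ∎
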